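# A Square-Root Threshold for MAX-2-SAT with Totally Unimodular Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hofmeister showed that linear programming achieves the asymptotic ratio $3/4$ for unweighted MAX-2-SAT with one cardinality constraint. We determine how many cardinality constraints this ratio survives when they may overlap but form a totally unimodular system. For $r$ such constraints, we give a deterministic polynomial-time algorithm which satisfies $\frac34 OPT-O(\sqrt{r\cdot OPT}+r^2)$ clauses. Examples show that, measured against the linear program, both error terms are necessary.

Suppose that VERTEX COVER cannot be approximated within a constant factor below 2, as follows from the Unique Games Conjecture and P $\neq$ NP. Then the best asymptotic ratio of any polynomial-time algorithm on instances with $r\le OPT^{\delta}$ is exactly $3/4$ for $0<\delta<1/2$, and exactly $1/2$ for $\delta>1/2$. Under the Small Set Expansion Hypothesis and P $\neq$ NP, it is $3/4-\Theta(c^2)$ on instances with $r\le c\sqrt{OPT}$, where $0<c\le1$.

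## 1 Introduction and Preliminaries

The MAX-2-SAT problem asks for an assignment which satisfies the largest possible number of given clauses, each having at most two literals. A *cardinality constraint* prescribes how many variables from a given set must receive the value 1.

The case of a single constraint $x_1+\dots+x_n=T$ has a long history. Sviridenko [S] obtained the ratio $1-1/e$ for clauses of any length, and Bläser and Manthey [BM] obtained $0.6603$ for length two. Hofmeister [H] then recovered, asymptotically, the ratio $3/4$ which linear programming ("LP") gives without the constraint [GW]. His algorithm satisfies $\frac34OPT-o(OPT)$ clauses in expectation, and his proof bounds the error term by $O(OPT^{3/4})$. It uses in an essential way that no clause is repeated: if his greedy phase leaves many fractional variables, then there are many distinct clauses, and these pay for the rounding error.

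With few constraints, semidefinite programming does better. For one constraint with $T$ proportional to $n$, the algorithm of Raghavendra and Tan [RT] has a ratio of about $0.929$, and Austrin and Stanković [AuS] proved a numerically matching bound under the Unique Games Conjecture. Makarychev, Pittu and Vakilian [MPV] extended the method, for MAX-CUT, to a constant number of disjoint constraints.

Richer side conditions are known to cause trouble. Guruswami and Lee [GL] proved strong conditional inapproximability for MAX-2-SAT with hard clauses. Bruggmann and Zenklusen [BZ] showed that an oracle for linear optimization over the feasible sets is not enough to approximate a coverage function well.

Here we ask how far Hofmeister's theorem extends when the number of constraints grows and all of them must hold exactly. Some restriction is needed, since for arbitrary overlapping constraints even feasibility is NP-hard (it contains EXACT COVER). We use the classical one.

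**Definition 1.** *A matrix is totally unimodular if each of its square submatrices has determinant $0$, $1$ or $-1$.*

*A clause is a disjunction of literals on distinct variables. It is positive if it contains no negated variable, and mixed if it contains both a negated and an unnegated variable.*

The problem which we consider is the following.

**Input:** A set of clauses of length one or two on $x_1,\dots,x_n$, and $r\ge1$ cardinality constraints, written as $Ax=T$. Here $A\in\{0,1\}^{r\times n}$ is totally unimodular, $T$ is an integer vector, and the polytope $Q:=\{y\in[0,1]^n\mid Ay=T\}$ is nonempty.

**Problem:** Among the *feasible* assignments, i.e., those in $Q\cap\{0,1\}^n$, find one which satisfies the maximum number $OPT$ of clauses.

This covers constraints on disjoint or nested sets, on intervals, and on the rows and columns of a table of variables. Inequalities can be expressed by slack variables without changing $r$. As in [H], clauses have no weights and are not repeated.

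An algorithm has *asymptotic ratio* $\rho$ on a class of instances if, on that class, it finds a feasible assignment which satisfies at least $\rho\cdot OPT-o(OPT)$ clauses. By the *best ratio* we mean the supremum of these $\rho$ over all deterministic polynomial-time algorithms. The ratio $1/2$ is easy to achieve (Lemma 1), and we know of no better earlier guarantee for general totally unimodular constraints.

Our first two results are unconditional. Let $LP\ge OPT$ be the value of the standard linear program. We find, in polynomial time, a feasible assignment which satisfies

$$\tfrac34\,LP-O\big(\sqrt{r\cdot LP}+r^2\big)$$

clauses (Theorem 2). This error term is optimal up to a constant factor for all $r$ and all magnitudes $LP\ge r^2$ (Theorem 1). For the problem of [H], the true error term of the LP approach is therefore $\Theta(\sqrt{OPT})$. In general, the asymptotic ratio $3/4$ survives as long as $r=o(\sqrt{OPT})$.

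Our main lower bounds say that no other method improves either the ratio or this range. They use one of two assumptions.

**(VC)** No polynomial-time algorithm approximates VERTEX COVER within a constant factor smaller than 2.

**(SSE)** The Small Set Expansion Hypothesis of [RS] holds, and P $\ne$ NP.

By Khot and Regev [KR], (VC) follows from the Unique Games Conjecture and P $\ne$ NP. A recent preprint [O] announces that it follows from P $\ne$ NP alone; our proofs do not use this. Lemma 1 and Theorems 2–4 give the following picture.

| Number of constraints | Best ratio | Assumption |
|---|---|---|
| $r\le OPT^{\delta}$, $\ 0<\delta<1/2$ | $3/4$ | (VC) |
| $r\le c\sqrt{OPT}$, $\ 0<c\le1$ | $3/4-\Theta(c^2)$ | (SSE) |
| $r\le OPT^{\delta}$, $\ \delta>1/2$ | $1/2$ | (VC) |

Our algorithm keeps the greedy idea of [H], which goes back to the pipage rounding of Ageev and Sviridenko [AS]: move along a line on which the objective is convex until one more variable is integral. Such a line need not exist. We subtract a small penalty from the objective and show that a line then does exist until only $O(r^2)$ pairs of fractional variables interact.

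Several ingredients are borrowed. Moving in the kernel of the constraints is due to Beck and Fiala [BF], and rounding one binary digit at a time appears in [LSV]. The closest rounding method that we know is that of Bansal [B], who combines well-spread kernel directions with a potential containing the terms $y_i(1-y_i)$ in order to control linear functions.

The lower bounds are short reductions from known hard problems. They use the bipartite double cover of a graph, familiar from [NT], and two different ways of copying variables. These two ways account for the two ratios $3/4$ and $1/2$.

## 2 Linear Programming and Its Error Term

We use the following standard facts ([Sch], Chapter 19).

- All vertices of $Q$ are integral.
- The edge-vertex incidence matrix of a bipartite graph is totally unimodular.
- Total unimodularity is preserved by repeating a column, by appending a unit row or unit column, and by forming block-diagonal matrices.

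By the last fact, instances on disjoint sets of variables can be united. Their optima add up.

For $y\in[0,1]^n$, give the literal $x_i$ the value $y_i$ and the literal $\bar x_i$ the value $1-y_i$. Let $\mathrm{lin}_C(y)$ be the sum of the values of the literals in the clause $C$. The linear program computes

$$LP:=\max_{y\in Q}\ \sum_C\min\{1,\mathrm{lin}_C(y)\}.$$

Let $P_C(y)$ be the probability that $C$ is satisfied when each $x_i$ is independently set to 1 with probability $y_i$, and put

$$F(y):=\sum_C P_C(y)=\sum_{i<j}d_{ij}\,y_iy_j+(\text{terms of degree at most }1).$$

On an assignment, $F$ counts the satisfied clauses. There are four possible clauses on two given variables. The two mixed ones contribute $+1$ to $d_{ij}$, and the other two contribute $-1$. Since no clause is repeated,

$$|d_{ij}|\le2. \tag{1}$$

**Lemma 1.** *a) $F(y)\le LP$ for all $y\in Q$, and $F(y^*)\ge\frac34LP$ for an optimal solution $y^*$ of the linear program.*

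*b) A feasible assignment which satisfies at least $LP/2$ clauses can be found in polynomial time. In particular, $OPT\le LP\le2\,OPT$.*

*Proof.* Part a) is the estimate of [GW]. Write $s=\mathrm{lin}_C(y)\in[0,2]$. The union bound gives $P_C(y)\le\min\{1,s\}$. The inequality of arithmetic and geometric means gives $P_C(y)\ge s-s^2/4\ge\frac34\min\{1,s\}$.

For b), compute a vertex of $Q$ which maximizes $\sum_C\mathrm{lin}_C$. This maximum is at least $LP$. The vertex is an assignment, and a clause contributes at most 2 if it is satisfied and 0 otherwise. $\square$

Call $\frac34LP-OPT$ the *deficit* of an instance. No rounding procedure can have an error term smaller than the deficit. We describe two instances with positive deficit. In both, the point $(\frac12,\dots,\frac12)$ lies in $Q$, so $LP$ equals the number of clauses.

*The block of size $a$*, for even $a\ge2$, has $a$ variables, the constraint that $a/2$ of them are 1, and all $a(a-1)$ mixed clauses $x_i\vee\bar x_j$. Every feasible assignment falsifies exactly $a^2/4$ clauses. The deficit is $a^2/4-a(a-1)/4=a/4$.

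*The chain of length $t$* has variables $u_1,v_1,\dots,u_t,v_t$ and $2t-1$ constraints, namely $u_i+v_i=1$ for $i\le t$ and $v_i+u_{i+1}=1$ for $i<t$. Its $2t^2$ clauses are $u_i\vee\bar v_j$ and $\bar u_i\vee v_j$ for all $i,j$. There are two feasible assignments, and each satisfies $t^2$ clauses. The deficit is $t^2/2$. Note that $OPT=LP/2$ here, although $r<2\sqrt{OPT}$.

**Theorem 1.** *For all integers $r\ge1$ and $\Lambda\ge r^2$, there is an instance with $r$ constraints such that $\Lambda\le LP\le6\Lambda$ and*

$$OPT\le\tfrac34LP-\tfrac1{40}\big(\sqrt{r\cdot LP}+r^2\big).$$

*Proof.* For $r=1$, take one block of size $a$. Then $\sqrt{LP}+1\le a+1\le40\cdot a/4$.

For $r\ge2$, put $t=\lfloor(r+1)/3\rfloor$, so that $3t-1\le r\le4t$. Unite $t$ blocks of size $a$ and one chain of length $t$. Reach exactly $r$ constraints by fixing up to two new variables to 0. We have $LP=ta(a-1)+2t^2$, and the deficit is $ta/4+t^2/2$. Moreover,

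$$\sqrt{r\cdot LP}+r^2\le\sqrt{4t^2a^2+8t^3}+16t^2\le2ta+19t^2\le40\,(ta/4+t^2/2).$$

In both cases, $LP\le2r^2$ for $a=2$, and increasing $a$ by 2 multiplies $LP$ by at most 6. Hence the smallest even $a\ge2$ with $LP\ge\Lambda$ gives $LP\le6\Lambda$. $\square$

## 3 Greedy Rounding with a Penalty

We first describe a subroutine, called Reduce. Its input is a rational point $y\in[0,1]^n$ and a polynomial $f$ with rational coefficients which differs from $F$ only in terms of degree at most 1.

Let $U(y):=\{i\mid0<y_i<1\}$. Call $\{i,j\}\subseteq U(y)$ an *active pair* if $d_{ij}\ne0$. Let $e(y)$ be the number of active pairs, and let $e_i(y)$ be the number of those which contain $i$.

A *direction* at $y$ is a nonzero vector $w$ which vanishes outside $U(y)$ and satisfies $Aw=0$. The line through $y$ in direction $w$ meets $[0,1]^n$ in a segment which has $y$ in its interior. A *step* replaces $y$ by one of the two endpoints of this segment. It preserves $Ay$ and makes $U(y)$ strictly smaller.

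Reduce applies Rule a as long as possible, and then Rule b as long as possible.

**Rule a** (applicable if $e(y)\ge4r^2$): Let $\lambda$ be the smallest number of the form $2^k$, $k\in\mathbb Z$, with $\lambda^2e(y)>32r$. Put

$$\Phi(x):=f(x)-\lambda\sum_{i}e_i(y)\,x_i(1-x_i).$$

Find a direction along which $\Phi$ is convex (see Lemma 2), and step to an endpoint with the larger $\Phi$-value.

**Rule b** (applicable if $|U(y)|>r$): Let $\hat y$ be the point at which Rule a was first found to be inapplicable. Take any direction; one exists because $A$ has only $r$ rows. Step to an endpoint with the larger value of the linear function $x\mapsto\nabla f(\hat y)\cdot x$.

The complete algorithm has three phases.

**Phase 1: Linear programming**

Compute an optimal solution $y$ of the linear program. Put $K:=\lceil2\log_2n\rceil$.

**Phase 2: Coarsening**

For $h=2^{-K},2^{-K+1},\dots,1$, perform the following round. Write $y=g+h\xi$, where $g_i=h\lfloor y_i/h\rfloor$. Run Reduce on the point $\xi$ and the polynomial $f(x):=h^{-2}F(g+hx)$. If $\xi'$ is the result, set $y:=g+h\xi'$.

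**Phase 3: Finishing**

Consider the face of $Q$ on which $x_i=y_i$ for all $i\notin U(y)$. Output a vertex $x$ of this face which maximizes $\nabla F(y)\cdot x$.

A round of Phase 2 keeps $y$ in $Q$. Indeed, it preserves $Ay$, it does not change coordinates which are multiples of $h$, and it keeps every other coordinate between the two neighbouring multiples of $h$. After the round, all but at most $r$ coordinates are multiples of $h$. Thus Phase 3 starts with $|U(y)|\le r$. Its output is a vertex of $Q$, and hence a feasible assignment.

### Analyzing the Algorithm

We begin by showing that Rule a can always be carried out.

**Lemma 2.** *If $e(y)\ge4r^2$ and $\lambda^2e(y)>32r$, where $\lambda>0$, then there is a direction at $y$ along which $\Phi$ is convex. It can be found in polynomial time.*

*Proof.* Write $U$, $e$, $e_i$ for $U(y)$, $e(y)$, $e_i(y)$. All indices below range over $U$. For a direction $w$, the coefficient of $\tau^2$ in $\Phi(y+\tau w)$ is

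$$\kappa(w):=\sum_{i<j}d_{ij}w_iw_j+\lambda\sum_ie_iw_i^2 .$$

Let $A_U$ consist of the columns of $A$ indexed by $U$. Let $\Pi$ be the matrix of the orthogonal projection of $\mathbb R^U$ onto the row space of $A_U$. Then

$$0\le\Pi_{ii}\le1\qquad\text{and}\qquad\sum_{i,j}\Pi_{ij}^2=\sum_i\Pi_{ii}\le r .$$

The columns $w^{(k)}$ of $I-\Pi$ lie in the kernel of $A_U$. Since $I-\Pi$ is symmetric and idempotent, $\sum_kw^{(k)}_iw^{(k)}_j=(I-\Pi)_{ij}$. Therefore

$$\sum_k\kappa(w^{(k)})=-\sum_{i<j}d_{ij}\Pi_{ij}+\lambda\sum_ie_i(1-\Pi_{ii}).$$

By (1) and the Cauchy–Schwarz inequality, the first sum on the right has absolute value at most $\sqrt{4e}\cdot\sqrt{r/2}=\sqrt{2re}$.

For the second sum, note that fewer than $2r$ indices have $\Pi_{ii}>1/2$. They span at most $2r^2\le e/2$ active pairs. So at least $e/2$ active pairs contain an index with $1-\Pi_{ii}\ge1/2$, which gives $\sum_ie_i(1-\Pi_{ii})\ge e/4$. Altogether,

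$$\sum_k\kappa(w^{(k)})\ge\lambda e/4-\sqrt{2re}>0 .$$

Some column thus has $\kappa(w^{(k)})>0$. It is nonzero and, padded with zeros, is the desired direction. The rational matrix $\Pi$ can be computed by Gaussian elimination. $\square$

**Lemma 3.** *Started at $y$, Reduce returns a point $y'$ with*

$$f(y')\ge f(y)-23\sqrt{r\cdot e(y)}-8r^2 .$$

*Proof.* The number of active pairs never increases, so $\lambda$ never decreases. Call a maximal sequence of applications of Rule a with the same $\lambda$ a *stage*. Within a stage, consider the quantity

$$f(z)-\lambda\sum_ie_i(z)\,z_i(1-z_i),\tag{2}$$

where $z$ is the current point. With the old numbers $e_i$, a step does not decrease (2), by convexity. Updating the $e_i$ does not decrease it either, since they can only become smaller.

The penalty in (2) is nonnegative. Hence the loss in $f$ during a stage is at most the penalty at its beginning. Suppose that there are $e$ active pairs at that time. The penalty is at most $\lambda\cdot2e/4$, and $\lambda^2e\le128r$ by the minimality of $\lambda$. So the stage loses at most $64r/\lambda$.

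The first stage, if there is one, has a parameter $\lambda_0>\sqrt{32r/e(y)}$, and the parameter at least doubles from one stage to the next. The total loss under Rule a is thus at most

$$128r/\lambda_0\le23\sqrt{r\cdot e(y)}.$$

For Rule b, put $\Delta=y'-\hat y$. This vector vanishes outside $U(\hat y)$, its entries lie in $[-1,1]$, and $\nabla f(\hat y)\cdot\Delta\ge0$. Consequently,

$$f(y')-f(\hat y)=\nabla f(\hat y)\cdot\Delta+\sum_{i<j}d_{ij}\Delta_i\Delta_j\ge-2e(\hat y)\ge-8r^2.\qquad\square$$

The number of active pairs can be much larger than $LP$ when many literals have tiny values. This is the reason for working on successively coarser grids.

**Lemma 4.** *If $LP\ge1$, then Phase 2 decreases $F$ by at most $51\sqrt{r\cdot LP}+33r^2$.*

*Proof.* We claim that at the beginning of the round with parameter $h$,

$$e(\xi)\le2\,LP/h+r^2/2 .$$

In the first round, this holds because $e(\xi)\le n^2\le1/h$.

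In a later round, all but at most $r$ coordinates of $y$ are multiples of $h/2$. The exceptional coordinates span at most $r^2/2$ pairs. Every other active pair contains an index $i\in U(\xi)$ for which $y_i$ is an odd multiple of $h/2$, so that $h/2\le y_i\le1-h/2$. There is a clause $C$ on the two variables of this pair, and it has $P_C(y)\ge h/2$. Different pairs give different clauses, and $F(y)\le LP$. Hence there are at most $2\,LP/h$ such pairs, which proves the claim.

By Lemma 3, the round decreases $F$ by at most

$$h^2\big(23\sqrt{r\cdot e(\xi)}+8r^2\big)\le23\sqrt2\,h^{3/2}\sqrt{r\cdot LP}+\big(23/\sqrt2+8\big)h^2r^2 .$$

Summed over all rounds, $\sum h^{3/2}<1.55$ and $\sum h^2<4/3$. This gives the bound. $\square$

**Theorem 2.** *Given an instance with $r$ totally unimodular cardinality constraints, the algorithm finds in deterministic polynomial time a feasible assignment which satisfies at least*

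$$\tfrac34LP-51\sqrt{r\cdot LP}-34r^2\ \ge\ \tfrac34OPT-73\sqrt{r\cdot OPT}-34r^2$$

*clauses. In particular, it has asymptotic ratio $3/4$ if $r=o(\sqrt{OPT})$, and asymptotic ratio $3/4-34c^2$ if $r\le c\sqrt{OPT}$.*

*Proof.* If $LP<1$, then $OPT=0$, so $LP=0$ by Lemma 1 and the bound is trivial. Otherwise, Phase 1 gives $F(y)\ge\frac34LP$, and Lemma 4 bounds the loss in Phase 2.

In Phase 3, we have $\nabla F(y)\cdot(x-y)\ge0$, and $x-y$ has at most $r$ nonzero entries. The expansion used for Rule b gives $F(x)\ge F(y)-2\binom r2\ge F(y)-r^2$. This proves the first bound. The second follows from $OPT\le LP\le2\,OPT$.

Phase 2 makes at most $n(K+1)$ steps. Each direction can be taken as an integer vector whose encoding length is polynomial in the size of $A$, independently of the current point. A step multiplies the common denominator of the coordinates by at most the absolute value of one entry of this vector, and a rescaling multiplies it by at most $2^K$. All numbers therefore keep polynomial length. $\square$

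Total unimodularity was needed only to ensure that $Q$ has integral vertices. Theorem 2 holds for every system of cardinality constraints with this property.

## 4 Lower Bounds by Copying Variables

Let $I$ be an instance with $r$ constraints whose clauses are positive and have length two. Let $n'$ be the number of variables which occur in clauses. For an integer $L\ge1$, we define two larger instances. In both, each clause $x\vee z$ is replaced by the $L^2$ clauses $x^k\vee z^l$, $1\le k,l\le L$, on new variables.

- In the *loose copy* of $I$, every variable $x$ is replaced by $x^1,\dots,x^L$. A constraint $\sum_{x\in S}x=t$ becomes $\sum_{x\in S}\sum_lx^l=Lt$.
- In the *rigid copy* of $I$, the old variables and constraints are kept. For every $x$ which occurs in a clause, we add variables $x',x^1,\dots,x^L$ and the constraints $x+x'=1$ and $x'+x^l=1$ for $l=1,\dots,L$.

**Lemma 5.** *Both copies have totally unimodular constraints and no repeated clauses.*

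*a) The loose copy has $r$ constraints, and its optimum is at least $L^2\cdot OPT(I)$. For each of its feasible assignments, the averages $y_x=\frac1L\sum_lx^l$ form a point $y$ of the polytope $Q$ of $I$, and the assignment satisfies exactly $L^2F(y)$ clauses.*

*b) The rigid copy has $r+n'(L+1)$ constraints. Its feasible assignments correspond bijectively to those of $I$, and the number of satisfied clauses is multiplied by $L^2$.*

*Proof.* The matrix of the loose copy arises by repeating columns. Each new constraint of the rigid copy arises by appending a unit row and then a unit column. Distinct clauses of $I$ yield disjoint sets of distinct clauses.

For a), dividing the constraints by $L$ shows that $y\in Q$. Exactly $L(1-y_x)\cdot L(1-y_z)$ of the clauses $x^k\vee z^l$ are false, which gives the count. Setting $x^l:=x$ for an optimal assignment of $I$ gives the bound on the optimum.

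For b), the new constraints say precisely that $x'=1-x$ and $x^l=x$. $\square$

Thus a loose copy needs no new constraints, but it admits fractional points of $Q$. A rigid copy admits only integral points, at the price of order $L$ constraints for order $L^2$ clauses. This is where the square root comes from.

We now need an instance for which both good integral points and good fractional points are hard to find. Let $G$ be a graph with a perfect matching $M$ of $\mu\ge1$ edges, and let $\alpha(G)\le\mu$ be the size of its largest independent set. (Such graphs are known to capture the difficulty of approximating VERTEX COVER; see [CC].)

The instance $I(G)$ has two variables $p_v,q_v$ for each vertex $v$. For each ordered pair $(u,v)$ of adjacent vertices, it has a slack variable $s_{uv}$ and the constraint

$$p_u+q_v+s_{uv}=1 .$$

For each edge $\{u,v\}\in M$, it has the two clauses $p_u\vee p_v$ and $q_u\vee q_v$.

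There are $2\mu$ clauses and fewer than $4\mu^2$ constraints. The matrix is the incidence matrix of a bipartite graph with unit columns appended, so it is totally unimodular.

**Lemma 6.** *The instance $I(G)$ has $OPT\ge\max\{\mu,2\alpha(G)\}$. For every point $y=(p,q,s)\in Q$, the set $J(y):=\{v\mid p_v+q_v>1\}$ is independent in $G$, and*

*a) $F(y)\le\frac32\mu+\frac12|J(y)|$;*

*b) $F(y)\le\mu+|J(y)|$ if $y$ is integral.*

*Proof.* Setting all $p_v$ to 1 and all other variables to 0 is feasible and satisfies $\mu$ clauses. Next, let both $p$ and $q$ be the characteristic vector of a largest independent set. Then $p_u+q_v\le1$ for adjacent $u,v$, so the slack variables can be filled in. The set meets $\alpha(G)$ different edges of $M$, so $2\alpha(G)$ clauses are satisfied.

For adjacent $u,v$, adding their two constraints gives $(p_u+q_u)+(p_v+q_v)\le2$. Hence $J(y)$ is independent.

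At most $|J(y)|$ edges of $M$ meet $J(y)$, and each of them contributes at most 2 to $F(y)$. Consider an edge $\{u,v\}\in M$ which does not meet $J(y)$. By symmetry, assume $\beta:=p_u\ge p_v$. Then $q_v\le1-\beta$ by the constraint for $(u,v)$, and $q_u\le1-\beta$ because $u\notin J(y)$. The two clauses of this edge together contribute at most

$$\big(1-(1-\beta)^2\big)+\big(1-\beta^2\big)=1+2\beta(1-\beta).$$

This is at most $3/2$, and it equals 1 if $\beta\in\{0,1\}$. Summing over $M$ proves a) and b). $\square$

**Theorem 3.** *Assume (VC), and fix $\delta>0$. For totally unimodular cardinality constraints, no polynomial-time algorithm has*

*a) an asymptotic ratio larger than $3/4$ on instances with $r\le OPT^{\delta}$;*

*b) an asymptotic ratio larger than $1/2$ on instances with $r\le OPT^{1/2+\delta}$;*

*c) an asymptotic ratio larger than $1/2$ on instances with $r\le OPT^{\delta}$, if clauses of length three are admitted.*

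*All three statements hold even when every clause is positive.*

*Proof.* Suppose that such an algorithm exists. Then there are $\varepsilon\in(0,1/4]$ and an integer $c_0$ such that it exceeds the stated ratio by $\varepsilon$ on all instances of the class with $OPT\ge c_0$. Put $\eta=\varepsilon/2$.

*Claim.* Given $G$ and $M$ as above, we can compute in polynomial time an independent set $J$ of $G$ such that $|J|\ge\eta\mu$ whenever $\alpha(G)\ge(1-\eta)\mu$.

Let $L:=\max\{c_0,(12\mu^2)^{\lceil1/\delta\rceil}\}$. This is polynomial in $\mu$, and $12\mu^2\le L^\delta$.

In case a), run the algorithm on the loose copy of $I(G)$. This instance has $OPT\ge L^2\ge c_0$ and $r\le4\mu^2\le OPT^\delta$. Let $y\in Q$ be the point of averages of the output, and put $J=J(y)$. If $\alpha(G)\ge(1-\eta)\mu$, then Lemmas 5 and 6 give

$$\tfrac32\mu+\tfrac12|J|\ \ge\ F(y)\ \ge\ (\tfrac34+\varepsilon)\cdot2(1-\eta)\mu\ \ge\ (\tfrac32+\varepsilon)\mu .$$

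In case b), use the rigid copy. It has $OPT\ge L^2$ and

$$r\le4\mu^2+4\mu(L+1)\le12\mu^2L\le L^{1+\delta}\le OPT^{1/2+\delta}.$$

The output corresponds to an integral point $y\in Q$. Put $J=J(y)$. If $\alpha(G)\ge(1-\eta)\mu$, then

$$\mu+|J|\ \ge\ F(y)\ \ge\ (\tfrac12+\varepsilon)\cdot2(1-\eta)\mu\ \ge\ (1+\varepsilon)\mu .$$

In case c), add to $I(G)$ new variables $z_1,\dots,z_L$ with the single constraint $\sum_lz_l=0$, and replace each clause $C$ by the $L$ clauses $C\vee z_l$. This multiplies the value of every feasible assignment by $L$. So $OPT\ge L$ and $r\le4\mu^2\le OPT^\delta$, and the last estimate of case b) applies. This proves the claim.

We now approximate VERTEX COVER. By the theorem of Nemhauser and Trotter [NT], it suffices to treat graphs with $N$ vertices whose minimum cover has size $\tau\ge N/2$. Compute a maximal matching $M$, let $\mu=|M|$, and let $G$ be the subgraph induced by the matched vertices. Apply the claim to $G$. The matched vertices form a cover of the whole graph, and so does the complement of $J$. Output the smaller of the two.

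If $\alpha(G)<(1-\eta)\mu$, then $\tau\ge2\mu-\alpha(G)>(1+\eta)\mu$, so the first cover has size at most $2\tau/(1+\eta)$. Otherwise, the output has size at most

$$\min\{2\mu,\ N-\eta\mu\}\le\frac{\eta\cdot2\mu+2(N-\eta\mu)}{2+\eta}=\frac{2N}{2+\eta}\le\frac{4\tau}{2+\eta}.$$

In both cases the factor is at most $4/(2+\eta)<2$, contradicting (VC). $\square$

### Analyzing the Boundary

It remains to consider $r$ proportional to $\sqrt{OPT}$. Here we need a hard instance in which a constant fraction of all pairs of clause variables form a clause. We use the following two results, in which NP-hardness refers to polynomial-time many-one reductions.

**Fact 1** ([KR]). Under the Unique Games Conjecture, for every $\eta>0$ it is NP-hard to distinguish $N$-vertex graphs with $\alpha\ge(\frac12-\eta)N$ from those with $\alpha\le\eta N$.

**Fact 2** ([M], Lemma 9, applied to the bipartite complement). Under the Small Set Expansion Hypothesis, for every $\eta>0$ it is NP-hard to distinguish the following cases for a bipartite graph $H$ with $N\ge2$ vertices on each side.

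- *Yes:* Some independent set has at least $(\frac12-\eta)N$ vertices on each side.
- *No:* Every independent set has fewer than $\eta N$ vertices on one of the sides.

The Small Set Expansion Hypothesis implies the Unique Games Conjecture [RS], so (SSE) provides both facts.

Fact 1 has the following consequence for graphs $G$ given with a perfect matching of $\mu$ edges. For $0<\eta<1/2$, it is NP-hard to distinguish

$$\textit{Yes: }\ \alpha(G)\ge(1-\eta)\mu\qquad\text{from}\qquad\textit{No: }\ \alpha(G)\le\eta\mu.\tag{3}$$

To see this, apply Fact 1 with $\eta/4$ and compute a maximal matching. The unmatched vertices are independent. If there are more than $\eta N/4$ of them, we are in the first case and output a single edge. Otherwise we delete them. Then $2\mu\le N\le4\mu$, and $\alpha$ drops by at most $\eta N/4$, which gives (3).

For $H$ as in Fact 2, define an instance $B(H)$. It has a variable $x_v$ for each vertex, and a slack variable $s_{uv}$ with the constraint $x_u+x_v+s_{uv}=1$ for each edge. Its clauses are $x_u\vee x_v$ for all pairs of distinct vertices on the same side. Since $H$ is bipartite, the constraints are totally unimodular.

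**Lemma 7.** *For $L\ge N$, the rigid copy of $B(H)$ has $m_1:=N(N-1)L^2\ge N^2L^2/2$ clauses and at most $4NL$ constraints. Its optimum is always at least $m_1/2$. It is at least $(\frac34-2\eta)m_1$ in the Yes case and at most $(\frac12+\eta)m_1$ in the No case.*

*Proof.* The number of constraints is at most $N^2+2N(L+1)\le4NL$. By Lemma 5, it suffices to bound the fraction of satisfied clauses in $B(H)$. The feasible assignments of $B(H)$ correspond to the independent sets of $H$.

Choosing one whole side satisfies half of the clauses. If $k$ vertices of a side are chosen, the fraction of false clauses on that side is $\binom{N-k}2/\binom N2\le(1-k/N)^2$. In the Yes case, this can be made at most $(\frac12+\eta)^2\le\frac14+2\eta$ on both sides.

In the No case, one side has $k<\eta N$. At most $k(N-1)\le\eta N(N-1)$ clauses are satisfied there, and the other side has only $N(N-1)/2$ clauses. $\square$

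**Theorem 4.** *Assume (SSE). For totally unimodular cardinality constraints, and even when every clause is positive, no polynomial-time algorithm has*

*a) an asymptotic ratio larger than $2/3$ on instances with $r\le8\sqrt{OPT}$;*

*b) an asymptotic ratio larger than $3/4-c^2/7000$ on instances with $r\le c\sqrt{OPT}$, for any fixed $0<c\le1$.*

*Proof.* In both parts, $L$ can be taken larger than any given constant, so it is enough to exhibit an NP-hard gap between the optima.

The instances of Lemma 7 satisfy $r^2\le16N^2L^2\le32m_1\le64\,OPT$. The quotient of the No bound and the Yes bound tends to $2/3$ as $\eta\to0$. This proves a).

For b), reduce one and the same SAT formula to a graph $G$ as in (3) and to a graph $H$ as in Fact 2. Then both are Yes instances or both are No instances.

Take the rigid copy of $B(H)$ with a parameter $L\ge\max\{N,4\mu^2\}$ of polynomial size. Let $L'$ be the smallest positive integer with

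$$m_2:=2\mu L'^2\ge100\,m_1/c^2 .$$

Since $m_1\ge2\mu$, we have $L'\ge2$. Thus $L'^2\le4(L'-1)^2$, and $\theta:=m_1/m_2$ lies between $c^2/400$ and $c^2/100$.

Unite the rigid copy of $B(H)$ with the loose copy of $I(G)$ for the parameter $L'$. The latter has $m_2$ clauses and optimum at least $m_2/2$. The union has $r\le4NL+4\mu^2\le5NL$ constraints, so

$$r^2\le50\,m_1\le c^2m_2/2\le c^2\,OPT .$$

By Lemmas 5, 6 and 7,

$$\begin{aligned}OPT&\ge(1-\eta)m_2+(\tfrac34-2\eta)m_1&&\text{in the Yes case,}\\OPT&\le(\tfrac34+\tfrac\eta4)m_2+(\tfrac12+\eta)m_1&&\text{in the No case.}\end{aligned}$$

As $\eta\to0$, the quotient of the second bound and the first tends, uniformly in $\theta$, to

$$\frac{3/4+\theta/2}{1+3\theta/4}=\frac34-\frac{\theta}{16+12\theta}\le\frac34-\frac{c^2}{6500}.$$

For a sufficiently small $\eta$, depending only on $c$, the quotient is below $3/4-c^2/7000$. An algorithm as in b) would therefore decide SAT in polynomial time. $\square$

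## Conclusion and Outlook

For unweighted MAX-2-SAT, the ratio $3/4$ of [H] extends from one cardinality constraint to $o(\sqrt{OPT})$ totally unimodular ones. Under (VC), it is optimal once $OPT^\delta$ constraints are allowed, for any fixed $0<\delta<1/2$. Under (SSE), the range $o(\sqrt{OPT})$ cannot be enlarged to $c\sqrt{OPT}$ for any $c>0$.

Two conventions of [H] turn out to be indispensable for this. The first is that clauses are not repeated. Otherwise, repeating every clause of $I(G)$ would inflate $OPT$ without changing $r$, and the proof of Theorem 3 c) would give the bound $1/2$ for every $\delta>0$.

The second is that clauses have length at most two, as Theorem 3 c) shows. For length three, even a single constraint can cost the linear program a constant factor. Take the clauses $x_1\vee\bar x_2\vee z_l$ and $x_2\vee z_l$ for $l=1,\dots,L$, and require that exactly one variable is 1. Then $OPT=L+1$, while $x_1=x_2=\frac12$ shows that $LP\ge3L/2$. The quotient is asymptotically at most $2/3$, which is below the ratio $19/27$ of plain randomized rounding without the constraint. This example limits only the comparison with the linear program. It does not refute the suggestion in [H] that ratios above $1-1/e$ are possible for longer clauses.

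We leave two questions open. First, for $r\le c\sqrt{OPT}$ with a constant $c\ge8$, we have only located the best ratio between $1/2$ and, under (SSE), $2/3$. Does it tend to $1/2$ as $c$ grows? Second, the variables of our hard instances may occur in many constraints. What is the best ratio when the constraints prescribe the row and column sums of a table, some of whose cells may be missing? The chain of Section 2 shows that the quotient $OPT/LP$ can be $1/2$ there, but it does not exclude better algorithms.
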